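# Friendly Sharpness-Aware Minimization Reaches Second-Order Stationary Points at a Fixed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly Sharpness-Aware Minimization (F-SAM) subtracts a moving average of past gradients from the perturbation direction of SAM. Its convergence theorem gives a squared gradient norm of $O(\log T/\sqrt T)$. That theorem requires a vanishing radius, allows convergence to saddle points, and does not distinguish F-SAM from SAM. We analyze F-SAM at a fixed radius $\rho$, for losses with Lipschitz Hessians and sub-Gaussian gradient noise. With a guarded normalization and a very small random jitter, F-SAM returns an approximate second-order stationary point of an explicit noise-regularized loss in $\tilde O(\epsilon^{-7/2})$ iterations. For the training loss, the squared gradient norm decays as $\tilde O(T^{-4/7})$, down to a floor whose $\rho^2$ term is inversely proportional to the batch size. We determine the admissible radius up to logarithmic factors. SAM with the same hyperparameters can remain near a strict local maximum forever.

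## 1. Introduction

Sharpness-Aware Minimization (SAM) [2] evaluates each minibatch gradient after moving the weights a distance $\rho$ along that gradient. Li et al. [1] split this direction into the full gradient and the batch-specific noise, and found experimentally that the noise is the useful part. Their algorithm, F-SAM, estimates the full gradient by an exponential moving average (EMA) and subtracts it. They report that F-SAM tolerates larger radii than SAM and that its advantage grows with the batch size.

Their convergence result [1, Theorem 2] reflects neither observation. Its proof uses only the length of the perturbation, so it applies equally to SAM. The constant-radius bounds of Si and Yun [3] also treat the perturbation as a bounded error. An argument that applies equally to SAM cannot exclude saddle points, because saddle points can attract SAM [7, 8].

We use the direction of the perturbation to obtain a stronger conclusion. In the table, $\beta$ and $K$ are the Lipschitz constants of the gradient and Hessian, $\tau$ is the Hessian noise level, $s$ is the guard in the normalization, and $\Lambda=K+\tau^2/s$.

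| Result | Radius | Squared gradient norm | Least Hessian eigenvalue |
|---|---|---|---|
| F-SAM [1] | $\rho_0/\sqrt t$ | $O(T^{-1/2}\log T)$ | no guarantee |
| SAM [3] | fixed | $O(T^{-1/2}+\beta^2\rho^2)$ | no guarantee |
| F-SAM, Corollary 1 | fixed | $8\tau^2\rho^2+\tilde O(T^{-4/7}+\Lambda^2\rho^4)$ | $\ge-\tilde O(T^{-1/7}+\Lambda\rho)$ |

The last row needs stronger assumptions than the first two and concerns an averaged iterate. Our contributions are as follows.

- We identify the regularized loss that F-SAM descends at a fixed radius, accounting for the actual EMA and the reuse of the minibatch.
- We prove a global, high-probability second-order guarantee. To our knowledge, it is the first for a SAM-type method at a fixed radius.
- We show that our condition on the radius is necessary up to logarithmic factors. Up to such factors, it does not tighten as the batch grows.

## 2. Related Work

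**Convergence of SAM.** Li and Giannakis [4] obtain the rate $O(T^{-1/2})$ with $\rho\propto T^{-1/2}$. Si and Yun [3] treat a constant radius and show that an additive term of order $\rho^2$ is unavoidable. Oikonomou and Loizou [5] weaken the noise assumption and, for deterministic methods, the smoothness assumption. Adly and Le [6] study deterministic stationarity floors. All these nonconvex guarantees are first-order.

**Dynamics of SAM.** Kim et al. [7] and Compagnoni et al. [8] show that saddle points can attract SAM. Proposition 1 below is an elementary instance of their observation. The idea that minibatch SAM regularizes the size of the gradient noise appears in the SDE analysis of [9].

**Escaping saddle points.** Fang, Lin and Zhang [10] prove the complexity $\tilde O(\epsilon^{-7/2})$ for SGD. We use their stopping rule, and our exponent matches theirs. Variance reduction attains $\tilde O(\epsilon^{-3})$ with a different update [11]. We also borrow the two-trajectory coupling of Jin et al. [12], the suffix averaging of Shamir and Zhang [13], and the dyadic splitting familiar from the sewing lemma of rough path theory.

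The SGD results do not cover our setting. We allow $\rho$ of order $\sqrt\epsilon$ up to logarithms, so the bias of the update can far exceed the target accuracy $\epsilon$. The EMA also correlates the noise across steps.

## 3. Preliminaries

**SAM and F-SAM.** Let $L=\mathbb E L_B$ on $\mathbb R^d$, let the minibatches $B_0,B_1,\dots$ be i.i.d., and write $g_t=\nabla L_{B_t}(w_t)$. For a guard $s>0$, put $\psi(x)=x/\max\{\|x\|,s\}$. We study
$$u_t=\psi(d_t),\qquad w_{t+1}=w_t-\gamma\nabla L_{B_t}(w_t+\rho u_t)+\gamma\omega_t, \tag{1}$$
where the jitters $\omega_t$ are independent and uniform on the ball of radius $r$. SAM takes $d_t=g_t$. F-SAM takes
$$d_t=g_t-m_{t-1},\qquad m_t=\lambda m_{t-1}+\alpha g_t,\qquad m_{-1}=0, \tag{2}$$
with $\lambda\in(0,1)$ and $\alpha=1-\lambda$.

Since $g_t-m_t=\lambda d_t$, this is the direction of [1] with the projection constant $\sigma=1$ used in their experiments. The guard acts only when $\|d_t\|<s$. In particular, if $\mathbb P(\|\nabla L_B(w)-c\|<s)\le p$ for all $w,c$, then our guarantee also holds without the guard, with additional failure probability $Tp$.

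**Assumptions.** Write $\xi_B=\nabla L_B-\nabla L$ and $A_B=\nabla^2L_B-\nabla^2L$. Matrix norms are spectral norms. Let $\|X\|_{\rm sg}=\inf\{c>0:\mathbb E e^{\|X\|^2/c^2}\le2\}$.

**Assumption 1 (Smoothness).** $L$ is bounded below. Every $L_B$ has a $\beta$-Lipschitz gradient and a $K$-Lipschitz Hessian, with $\beta,K>0$.

**Assumption 2 (Noise).** For every $w$, we have $\mathbb E\xi_B(w)=0$, $\|\xi_B(w)\|_{\rm sg}\le\sqrt M$ and $\|A_B(w)\|_{\rm sg}\le\tau$.

The last bound always holds with $\tau=3\beta$, so we take $\tau\le3\beta$. Enlarging $M$ if needed, we take $s\le\sqrt M$. We assume neither bounded gradients nor symmetric noise. The letter $C$ denotes absolute constants, and $s/0=\infty$.

We use the standard facts $\mathbb E\|X\|^2\le\|X\|_{\rm sg}^2$ and $\mathbb P(\|X\|>\sqrt\ell\|X\|_{\rm sg})\le2e^{-\ell}$. Integration along a segment gives
$$\|\xi_B(w)-\xi_B(w')\|_{\rm sg}\le\tau\|w-w'\|. \tag{3}$$
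We also use [14, Corollary 7]. If $D_1,\dots,D_n\in\mathbb R^d$ are martingale differences whose conditional sub-Gaussian norms are at most a constant $\sigma$, then
$$\Big\|\sum_tD_t\Big\|\le C\sigma\sqrt{n\ell}\quad\text{with probability at least }1-2de^{-\ell}. \tag{4}$$

## 4. Analysis of the Perturbation

### 4.1. Keeping the Full Gradient Component

When the noise is small, the full gradient in SAM's perturbation can reverse the direction of descent.

**Proposition 1.** Let $d=1$, let $L(w)=-\beta w^2/2$ on $[-2\rho,2\rho]$, and let $L_B(w)=L(w)+\xi_Bw$. Suppose that $|\xi_B|+s+r\le\beta\rho/4$ almost surely and $\gamma\le1/(8\beta)$. Then SAM started in $[-\rho/2,\rho/2]$ never leaves this interval.

The proof is in Appendix A1. The curvature at the trapped iterates is $-\beta$, however small $\rho$ is.

### 4.2. Keeping Only the Noise Component

Put $c_l=\alpha\lambda^{l-1}$, and let $B,B^1,B^2,\dots$ be independent minibatches. If the weights are frozen at $w$, the stationary law of $d_t$ in (2) is that of
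$$\nu(w)=\xi_B(w)-\sum_{l\ge1}c_l\,\xi_{B^l}(w).$$
Let $\phi$ be the Huber function, equal to $\|x\|^2/(2s)$ for $\|x\|\le s$ and to $\|x\|-s/2$ otherwise. Its gradient is $\psi$, which is $1/s$-Lipschitz. Define
$$S(w)=\mathbb E\phi(\nu(w)),\qquad \mu(w)=\mathbb E\psi(\nu(w)),\qquad F(w)=\mathbb E\nabla L_B\big(w+\rho\psi(\nu(w))\big).$$
Thus $S$ measures the size of the noise, $\mu$ is the mean perturbation direction, and $F$ is the mean update direction. The regularized loss is
$$\Phi=L+\rho S.$$

**Lemma 1.** Let $\Lambda=K+\tau^2/s$. Then $0\le S\le2\sqrt M$ and $\|\nabla S\|\le2\tau$. The map $\nabla S$ is $4\Lambda$-Lipschitz, the map $\mu$ is $2\tau/s$-Lipschitz, and
$$\|F(w)-\nabla\Phi(w+\rho\mu(w))\|\le5\Lambda\rho^2+\alpha\rho\tau\sqrt M/s.$$

The proof is in Appendix A2. The lemma suggests measuring progress by $\Phi(z_t)$, where
$$z_t=w_t+\rho\mu(w_t).$$

## 5. Second-Order Convergence of F-SAM

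### 5.1. Estimation of the Mean Update

We first show that the actual recursion follows $F$ on all time intervals simultaneously. Given numbers $\ell$ and $G$, call a point $w$ *tame* if
$$\|\nabla L(w)\|+\sqrt{M\ell}+\beta\rho+r\le G.$$

**Lemma 2.** Let $\ell\ge\max\{1,\log(1/(\gamma\beta))\}$, $k=\lceil\ell/\alpha\rceil$ and $Q=1+\beta\rho/s$. With probability at least $1-6dT^3e^{-\ell}$, F-SAM satisfies the following.

(a) If $t<T$ and $w_t$ is tame, then $\|g_t\|\le G$ and $\|w_{t+1}-w_t\|\le\gamma G$.

(b) If $k\le i<j\le T$ and $w_0,\dots,w_{j-1}$ are tame, then both
$$\sum_{t=i}^{j-1}\big[\nabla L_{B_t}(w_t+\rho u_t)-F(w_t)\big]\qquad\text{and}\qquad\beta\rho\sum_{t=i}^{j-1}\big[u_t-\mu(w_t)\big]$$
have norm at most $CQ\big(\sqrt{M\ell(j-i)}+(j-i)\beta k\gamma G\big)$.

The proof is in Appendix A3.

### 5.2. Algorithmic Steps

The algorithm runs (1)–(2) without restarts, using two minibatch gradients per step. Epochs serve only to select the output.

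> **Algorithm 1.** The inputs are $w_0,\rho,s,\lambda,\gamma,r$ and the stopping parameters $k,N,R$.
>
> 1. Run (1)–(2), and begin the first epoch at time $a=k$.
> 2. If $\|w_t-w_a\|>R$ for some $t\in(a,a+N]$, begin a new epoch at the first such $t$ and repeat this step.
> 3. Otherwise stop and return $\hat w=\frac1N\sum_{t=a}^{a+N-1}(w_t+\rho u_t)$.

### 5.3. Convergence Analysis

Fix an accuracy $0<\epsilon\le\beta^2/K$ and a logarithmic factor $\ell$. Keep $k$ and $Q$ from Lemma 2, and set
$$h=\sqrt{K\epsilon},\qquad R=\frac h{K\ell^2},\qquad N=\Big\lceil\frac\ell{\gamma h}\Big\rceil,$$
$$\Delta=2(L(w_0)-\inf L)+\frac{\beta\epsilon}K+2\rho\sqrt M,\qquad G=3\sqrt{\beta\Delta}+\sqrt{M\ell}.$$

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose that
$$\rho\le\ell^{-4}\min\{h/\Lambda,\ s/\tau\}, \tag{5}$$
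$$0<r\le\frac\epsilon{\ell^8},\qquad\frac{\alpha\rho\tau\sqrt M}s\le\frac\epsilon{\ell^8},\qquad\gamma\le\frac1{Q^2}\min\Big\{\frac{\epsilon^2}{\ell^{16}Mh},\ \frac{\alpha\epsilon}{\ell^9\beta G}\Big\}, \tag{6}$$
$$T\ge\frac{\ell^7\Delta}{\gamma\epsilon^2},\qquad\ell\ge C_0\log\frac{2dT\epsilon}{r\delta}. \tag{7}$$
Then, with probability at least $1-\delta$, Algorithm 1 stops within $T$ iterations and
$$\|\nabla\Phi(\hat w)\|\le\epsilon,\qquad\|\nabla L(\hat w)\|\le\epsilon+2\tau\rho,\qquad\nabla^2L(\hat w)\succeq-2\sqrt{K\epsilon}\,I.$$
The curvature bound also holds at every iterate of the last epoch.

The proof is in Appendix A4. By (5) and Lemma 1, $\rho\nabla S$ is $4h/\ell^4$-Lipschitz, so the curvatures of $L$ and $\Phi$ agree well within the tolerance. The jitter enters the complexity only through $\log(1/r)$.

To read off the complexity, take $r=\epsilon/\ell^8$ and the largest $\alpha\le1/2$ and $\gamma$ allowed by (6). Condition (5) gives $\rho\tau\le\ell^{-4}\sqrt{s\epsilon}$, so $\alpha\ge\min\{1/2,\ell^{-4}\sqrt{s\epsilon/M}\}$. Hence it suffices to run
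$$T=\tilde O\left(Q^2\Delta\left[\frac{M\sqrt K+\beta G\sqrt{M/s}}{\epsilon^{7/2}}+\frac{\beta G}{\epsilon^3}\right]\right) \tag{8}$$
iterations.

**Corollary 1.** Fix $s$ and the problem constants. Let $T$ be large, and let $\ell=C\log(2dT/\delta)$ with $C$ large. Suppose that $\rho\le\ell^{-4}\min\{\beta/(2\Lambda),s/\tau\}$. For suitable hyperparameters, with probability at least $1-\delta$, Algorithm 1 stops within $T$ iterations and
$$\|\nabla L(\hat w)\|^2\le8\tau^2\rho^2+\tilde O\big(T^{-4/7}+\Lambda^2\rho^4\big),\qquad\nabla^2L(\hat w)\succeq-\tilde O\big(T^{-1/7}+\Lambda\rho\big)I.$$

*Proof.* Use $\Lambda$ as the Hessian Lipschitz constant, which at most doubles $K+\tau^2/s$. Apply Theorem 1 and (8) with $\epsilon=\max\{\tilde\Theta(T^{-2/7}),\,4\ell^8\Lambda\rho^2\}$. ∎

In particular, every radius $\rho=O(T^{-2/7})$ gives the rate $\tilde O(T^{-4/7})$. This includes the final radius $\rho_0/\sqrt T$ of [1]. For $\|\nabla\Phi\|^2$, the same rate holds for radii up to order $T^{-1/7}$.

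## 6. Additional Studies

### 6.1. Limits on the Perturbation Radius

Both terms in (5) are needed for the curvature guarantee.

**Proposition 2.** Let $K,s,h>0$ and $\tau\ge0$, and suppose that $\rho\ge48\min\{h/\Lambda,s/\tau\}$. There is a one-dimensional problem satisfying Assumptions 1 and 2, with these $K,\tau$ and some $\beta,M$, that has the following property. For each $\lambda$ sufficiently close to 1, and then for all sufficiently small $\gamma$ and $r$, F-SAM started at 0 satisfies
$$L''(w_t)\le-3h\qquad\text{for all }t\le\exp(\gamma^{-1/2}/4)$$
with probability at least $1-6\exp(-\gamma^{-1/2}/4)$.

The proof is in Appendix A5.

### 6.2. Dependence on the Batch Size

Suppose each minibatch consists of $b$ independent examples whose losses are $\beta$-smooth. The matrix Hoeffding inequality [15, Theorem 1.3] gives $\mathbb P(\|A_B(w)\|\ge x)\le2d\exp(-bx^2/(32\beta^2))$. We may therefore take $\tau\le C\beta\sqrt{\log(2d)/b}$, and the $\rho^2$ term in Corollary 1 becomes
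$$O\big(\beta^2\rho^2\log(2d)/b\big).$$

Now scale the guard like the gradient noise, with $s=s_1/\sqrt b$. Then
$$\frac s\tau\ge\frac{s_1}{C\beta\sqrt{\log(2d)}},\qquad\Lambda\le K+\frac{C\beta^2\log(2d)}{s_1\sqrt b}.$$
Apart from logarithms, the radius allowed by (5) does not shrink as $b$ grows.

For SAM, Proposition 1 gives a trap as soon as $\beta\rho$ exceeds a constant multiple of the noise amplitude, provided the guard and jitter are no larger than that amplitude. That example has $\tau=0$. Theorem 1 therefore covers F-SAM on it for all $\rho\le\ell^{-4}\sqrt{\epsilon/K}$, once the loss is extended to satisfy Assumption 1. This contrast agrees with the radius and batch-size experiments of [1], although our results concern optimization and not generalization.

## 7. Conclusion

Removing the full gradient from the perturbation gives F-SAM a guarantee that SAM lacks: it escapes saddle points at a fixed radius, with the accuracy exponent known for SGD. The admissible radius is $\min\{\sqrt{K\epsilon}/\Lambda,\ s/\tau\}$ up to logarithms. The result requires Lipschitz Hessians, light-tailed noise, a guard and a jitter. We have not optimized the powers of the logarithm, and we do not claim that the exponent $7/2$ is optimal.

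# Supplementary Material

Throughout, $\mathcal F_t=\sigma(B_j,\omega_j:j<t)$. We regard the recursion as continuing after Algorithm 1 stops.

## A1. Proof of Proposition 1

If $|w_t|\le\rho/4$, the step has length at most $\gamma(5\beta\rho/4+\beta\rho/4)\le\rho/4$.

If $w_t\in[\rho/4,\rho/2]$, then $g_t\le-s$, so $u_t=-1$ and
$$w_{t+1}-w_t=-\gamma\big(\beta(\rho-w_t)+\xi_{B_t}-\omega_t\big)\in[-\gamma\beta\rho,0].$$
The case $w_t\in[-\rho/2,-\rho/4]$ is symmetric. In every case $|w_{t+1}|\le\rho/2$. ∎

## A2. Proof of Lemma 1

Write $\bar\xi=\sum_lc_l\xi_{B^l}$ and $\bar A=\sum_lc_lA_{B^l}$. The Jacobian $A_B-\bar A$ of $\nu$ is symmetric, bounded and $4K$-Lipschitz, and its $L^2$ norm at each point is at most $2\tau$. Hence $\nu$ is $2\tau$-Lipschitz in $L^2$, which gives the claim about $\mu$. Also $0\le S\le\mathbb E\|\nu\|\le2\sqrt M$.

Differentiating under the expectation gives
$$\nabla S=\mathbb E[(A_B-\bar A)\psi(\nu)].$$
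Thus $\|\nabla S\|\le2\tau$. By Cauchy–Schwarz, $\nabla S$ is Lipschitz with constant $4K+(2\tau)^2/s=4\Lambda$.

Let $z=w+\rho\mu(w)$. Expanding both $F(w)$ and $\nabla L(z)$ about $w$ yields
$$\big\|F(w)-\nabla L(z)-\rho\,\mathbb E[A_B(w)\psi(\nu(w))]\big\|\le K\rho^2.$$
The matrix $\bar A$ is centered and independent of $B$. Therefore, at the point $w$,
$$\mathbb E[A_B\psi(\nu)]-\nabla S=\mathbb E\big[\bar A\big(\psi(\xi_B-\bar\xi)-\psi(\xi_B)\big)\big].$$
Since $\sum_lc_l^2\le\alpha$, we have $\mathbb E\|\bar\xi\|^2\le\alpha M$, and $\mathbb E\|\bar Av\|^2\le\alpha\tau^2$ for every unit vector $v$. Taking the inner product with $v$ and applying Cauchy–Schwarz bounds the last display in norm by $\alpha\tau\sqrt M/s$.

Finally, $\rho\|\nabla S(z)-\nabla S(w)\|\le4\Lambda\rho^2$. Adding the three errors proves the lemma. ∎

## A3. Proof of Lemma 2

Except with probability $2Te^{-\ell}$, we have $\|\xi_{B_t}(w_t)\|\le\sqrt{M\ell}$ for all $t<T$. This gives (a).

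For (b), let $f(B,w,u)$ be either $\nabla L_B(w+\rho u)$ or $\beta\rho u$. Both are $\beta$-Lipschitz in $w$ and $\beta\rho$-Lipschitz in $u$. The mean $\bar f(w)=\mathbb Ef(B,w,\psi(\nu(w)))$ is Lipschitz with constant $\beta+2\beta\rho\tau/s\le6\beta Q$.

For $t\ge k$, freeze the weights at $x=w_{t-k}$ and define
$$\tilde d_t=\xi_{B_t}(x)-\sum_{l=1}^kc_l\xi_{B_{t-l}}(x),\qquad X_t=f(B_t,x,\psi(\tilde d_t)).$$

**Bias.** Expanding the EMA gives
$$d_t-\tilde d_t=[g_t-\nabla L_{B_t}(x)]-\sum_{l=1}^kc_l[g_{t-l}-\nabla L_{B_{t-l}}(x)]+\lambda^k\nabla L(x)-\sum_{l=k+1}^tc_lg_{t-l}.$$
We have $\lambda^k\le e^{-\ell}\le\gamma\beta$. If $w_0,\dots,w_t$ are tame, (a) therefore gives $\|d_t-\tilde d_t\|\le4\beta k\gamma G$. Consequently,
$$\|f(B_t,w_t,u_t)-X_t\|\le4Q\beta k\gamma G.$$
The batches $B_{t-k},\dots,B_t$ are independent of $\mathcal F_{t-k}$. Hence
$$\|\mathbb E[X_t\mid\mathcal F_{t-k}]-\bar f(w_t)\|\le Q\lambda^k\sqrt M+6\beta Q\|x-w_t\|\le7Q\beta k\gamma G.$$

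**Fluctuation.** Write $X_t-\mathbb E[X_t\mid\mathcal F_{t-k}]=\sum_{l=0}^kD_{t,l}$, where
$$D_{t,l}=\mathbb E[X_t\mid\mathcal F_{t-l+1}]-\mathbb E[X_t\mid\mathcal F_{t-l}].$$
For each fixed $l$, these are martingale differences in $t$. Smoothness gives $\|D_{t,0}\|\le\|\xi_{B_t}(x)\|+2\beta\rho$. For $l\ge1$, replacing $B_{t-l}$ by an independent copy gives
$$\|D_{t,l}\|\le Qc_l\big(\|\xi_{B_{t-l}}(x)\|+\sqrt M\big).$$
These bounds do not require tameness. Since $\beta\rho\le Qs\le Q\sqrt M$, the conditional sub-Gaussian norms are at most $CQ\sqrt M$ for $l=0$ and $CQc_l\sqrt M$ for $l\ge1$.

Apply (4) to each lag, each interval and both choices of $f$. The total failure probability is at most $4dT^3e^{-\ell}$. Summing over $l$ bounds the fluctuation on $[i,j)$ by $CQ\sqrt{M\ell(j-i)}$. Adding the bias proves (b). ∎

## A4. Proof of Theorem 1

We prove a descent lemma and an escape lemma, and then combine them. Taking $C_0$ large makes $\ell$ exceed any required absolute constant.

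Put $\epsilon_0=\epsilon/\ell^8$. The definitions give $h\le\beta$, $R=\epsilon/(h\ell^2)$, $\Delta\ge\epsilon^2/h$ and $G\ge\sqrt{\beta\Delta}\ge\beta\epsilon/h$. With these, (5)–(7) imply
$$\rho\le R,\quad\Lambda\rho^2\le\epsilon_0,\quad Q\beta k\gamma G\le2\epsilon_0,\quad k\gamma G\le R,\quad Q^2M\ell\le\epsilon_0^2N, \tag{9}$$
$$\frac{Q^2\gamma}\alpha\max\{\beta^2,KG\}\le\frac h{\ell^9},\qquad k\le\frac1{\gamma\beta}\le N\le T\le e^{\ell/C_0}. \tag{10}$$

### A4.1. Movement Implies Descent

The next lemma is deterministic. It needs only partial-sum bounds on the errors, and it does not require the shift $z_t-w_t$ to be a differentiable function of $w_t$.

**Lemma A1.** Let $\ell\ge\max\{80,1+\log_2n_0\}$ and $\kappa=\ell^{-3}$. For sequences $(w_t)_{t=0}^{n_0}$ and $(z_t)_{t=0}^{n_0}$, write $w_{ij}=w_j-w_i$, $z_{ij}=z_j-z_i$ and $\varphi_t=\Phi(z_t)$. Suppose that for all $i<j$:

1. $\big\|w_{ij}+\gamma\sum_{t=i+1}^j\nabla\Phi(z_t)\big\|\le\gamma W\sqrt{j-i}$;
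2. $\|z_{ij}-w_{ij}\|\le\kappa\|w_{ij}\|$;
3. $\varphi_j-\varphi_i\le\langle\nabla\Phi(z_j),z_{ij}\rangle+\frac\kappa{\gamma n_0}\|w_{ij}\|^2$.

Then
$$\varphi_0-\varphi_{n_0}\ge\frac{\|w_{n_0}-w_0\|^2}{4\gamma n_0}-12\ell^5\gamma W^2.$$

*Proof.* Let $\mathcal E\ge0$ be the least number such that, with $D_{ij}=\varphi_i-\varphi_j+\mathcal E$,
$$\|w_{ij}\|^2\le4\gamma(j-i)D_{ij}\qquad\text{for all }i<j. \tag{11}$$
It suffices to show $\mathcal E\le12\ell^5\gamma W^2$. Every $D_{ij}$ is nonnegative. If $[i,j]$ is partitioned into $p$ intervals, their $D$-values sum to $D_{ij}+(p-1)\mathcal E$.

*Step 1: an almost additive quantity.* Define
$$U_{ij}=\gamma\sum_{t=i+1}^j\langle\nabla\Phi(z_t),z_{it}\rangle+\tfrac12\|w_{ij}\|^2.$$
Conditions 1 and 2 give
$$U_{i,i+1}\le2\gamma W\|w_{i,i+1}\|-\tfrac14\|w_{i,i+1}\|^2\le4\gamma^2W^2.$$
For $i<m<j$, they also give
$$\begin{aligned}U_{ij}-U_{im}-U_{mj}&=\Big\langle w_{mj}+\gamma\sum_{t=m+1}^j\nabla\Phi(z_t),\,z_{im}\Big\rangle-\langle w_{mj},z_{im}-w_{im}\rangle\\&\le2\gamma W\sqrt{j-i}\,\|w_{im}\|+\kappa\|w_{im}\|\|w_{mj}\|\\&\le(j-i)\big[4\kappa\gamma(D_{im}+D_{mj})+2\gamma^2W^2/\kappa\big].\end{aligned}$$
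The last line uses Young's inequality and (11).

Let $n=j-i$, and bisect $[i,j]$ repeatedly, as evenly as possible, down to unit intervals. This takes at most $\ell$ rounds. An interval split in round $p=0,1,\dots$ has length at most $2n/2^p$, and the partition after that round has at most $2^{p+1}$ intervals. Round $p$ thus contributes at most
$$8\kappa\gamma n2^{-p}(D_{ij}+2^{p+1}\mathcal E)+2n\gamma^2W^2/\kappa.$$
Summing over the rounds and the unit intervals gives
$$U_{ij}\le\gamma n\big[16\kappa D_{ij}+16\kappa\ell\mathcal E+6\ell\gamma W^2/\kappa\big]. \tag{12}$$

*Step 2: suffix averages.* Fix $j$, and put $y_t=\varphi_t-\varphi_j$ and $Y_i=\frac1{j-i}\sum_{t=i+1}^jy_t$. Average condition 3 over the pairs $(i,t)$ with $i<t\le j$. Using (12) and $\|w_{it}\|^2\le4\gamma n(D_{ij}+\mathcal E)$, we obtain
$$Y_i+\frac{\|w_{ij}\|^2}{2\gamma n}\le(1+20\kappa)y_i+\Gamma,\qquad\Gamma=40\kappa\ell\mathcal E+\frac{6\ell\gamma W^2}\kappa. \tag{13}$$
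If $Y_i\ge-c$ with $c\ge0$, then (13) gives $y_i\ge-c-\Gamma$, and so
$$Y_{i-1}=\frac{nY_i+y_i}{n+1}\ge-c-\frac\Gamma{n+1}.$$
Since $Y_{j-1}=0$, backward induction gives $Y_i\ge-\Gamma\log n$. Substitute this into (13) and divide by $1+20\kappa\in[1,2]$ to get
$$\frac{\|w_{ij}\|^2}{4\gamma n}\le\varphi_i-\varphi_j+\ell\Gamma.$$
By minimality, $\mathcal E\le\ell\Gamma=40\mathcal E/\ell+6\ell^5\gamma W^2$. Since $\ell\ge80$, the claim follows. ∎

### A4.2. Negative Curvature Implies Movement

**Lemma A2.** Assume the conditions of Theorem 1, fix a time $a$, and condition on $\mathcal F_a$. Suppose that every point within distance $R$ of $w_a$ is tame, and that $H=\nabla^2L(w_a)$ has least eigenvalue $-h_a\le-h$. Let $N_a=\lceil\ell/(\gamma h_a)\rceil$. Then the probability that $\|w_t-w_a\|\le R$ for all $t\in[a,a+N_a]$ is at most $C\sqrt{dT}\,e^{-\ell/8}$.

*Proof.* Let $v$ be a unit eigenvector for $-h_a$. Construct a second run $(w_t')$ by resampling $\langle v,\omega_a\rangle$ conditionally on the component of $\omega_a$ orthogonal to $v$. All other randomness is shared. Given the shared randomness, the two runs are i.i.d. By Jensen's inequality, it suffices to show that both stay in the ball with probability at most $CdTe^{-\ell/4}$.

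For $0\le j\le n:=N_a-1$, let index $j$ refer to time $a+1+j$, and define
$$x_j=w_{a+1+j}-w'_{a+1+j},\qquad p_j=\rho(u_{a+1+j}-u'_{a+1+j}),\qquad A_j=A_{B_{a+1+j}}(w_a).$$
Put $P=I-\gamma H$, $q=1+\gamma h_a$ and $\eta_j=q^j\|x_0\|$. Then $Px_0=qx_0$. Since $\gamma\beta\le1$ and $y(1-y)^m\le1/(m+1)$ on $[0,1]$,
$$\|P^m\|\le q^m,\qquad\|\gamma HP^m\|\le\Big(\frac1{m+1}+\gamma h_a\Big)q^m. \tag{14}$$

*Step 1: a good event.* The two $v$-coordinates of the jitter are conditionally independent and uniform on a chord of some half-length $c$. Let $V_d$ be the volume of the $d$-dimensional ball of radius $r$. This ball contains a double cone, so $V_d\ge2rV_{d-1}/d$ and $\mathbb E[1/c]=2V_{d-1}/V_d\le d/r$. Therefore
$$\|x_0\|\ge\gamma re^{-\ell/4}$$
except with probability $de^{-\ell/4}$.

Each minibatch is independent of both current iterates. By Assumption 2, (3) and (4), the following hold for all $j<n$, except with probability $CdTe^{-\ell}$:

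- The gradient noise at each of the two iterates has norm at most $\sqrt{M\ell}$.
- The difference of these two noises has norm at most $\tau\sqrt\ell\|x_j\|$, and $\|A_j\|\le\tau\sqrt\ell$.
- $\big\|\gamma\sum_{m\le j}P^{j-m}A_mx_m\mathbf 1\{\|x_m\|\le2\eta_m\}\big\|\le C\gamma\tau\sqrt{N\ell}\,\eta_j$.

Suppose that all these bounds hold and that both runs stay in the ball. By tameness, the steps at indices $j<n$ have length at most $\gamma G$. We prove by induction that
$$\|x_j-q^jx_0\|\le\eta_j/2\qquad(0\le j\le n). \tag{15}$$
The case $j=0$ is trivial. Assume (15) for $j\le i$, where $i<n$. Then $\|x_j\|\le2\eta_j$ for these $j$.

*Step 2: the EMA cancels the full gradient.* For $j\le i$, the vectors $d_t$ of the two runs differ by at most $4\beta\eta_j$. This gives the crude bound $\|x_{j+1}-x_j\|\le4\gamma\beta Q\eta_j$.

Let $y_j$ be the difference of the two full gradients. Then $y_j=\bar H_jx_j$, where $\bar H_j$ is the average of $\nabla^2L$ over the segment joining the two iterates. For $j\ge1$ we have $\|\bar H_j-\bar H_{j-1}\|\le K\gamma G$, and hence
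$$\|y_j-y_{j-1}\|\le4\gamma(\beta^2Q+KG)\eta_j.$$
The two runs share $m_a$. The full gradients therefore contribute
$$y_j-\sum_{l=1}^jc_ly_{j-l}=\lambda^jy_0+\sum_{l=0}^{j-1}\lambda^l(y_{j-l}-y_{j-l-1})$$
to the difference of the vectors $d_t$. The noises contribute at most $4\tau\sqrt\ell\,\eta_j$ in norm. Thus
$$\|p_j\|\le\frac\rho s\Big[4\tau\sqrt\ell\,\eta_j+\beta\lambda^j\eta_0+\frac{4\gamma}\alpha(\beta^2Q+KG)\eta_j\Big].$$
By (10), we can split $p_j$ into parallel vectors $p_j^{(1)}+p_j^{(2)}$ with
$$\|p_j^{(1)}\|\le4\sqrt\ell\,\frac{\rho\tau}s\,\eta_j,\qquad\beta\|p_j^{(2)}\|\le\beta Q\lambda^j\eta_0+8h\ell^{-9}\eta_j. \tag{16}$$

*Step 3: growth.* Let $H+A_j+Z_j$ be the average minibatch Hessian over the segment joining the two perturbed points. Its norm is at most $\beta$, and $\|Z_j\|\le K(R+\rho)\le2h/\ell^2$. Then
$$x_{j+1}=Px_j-\gamma Hp_j^{(1)}-\gamma A_jx_j-\gamma e_j,$$
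where
$$e_j=Z_j(x_j+p_j^{(1)})+A_jp_j^{(1)}+(H+A_j+Z_j)p_j^{(2)}.$$
Condition (5) gives $\rho\tau/s\le\ell^{-4}$ and $\rho\tau^2/s\le h\ell^{-4}$. With (16), this yields
$$\|e_j\|\le Ch\ell^{-2}\eta_j+\beta Q\lambda^j\eta_0.$$

Unroll the recursion, using (14) and $\gamma h_aN_a\le2\ell$. The three error terms give
$$\frac{\|x_{i+1}-q^{i+1}x_0\|}{\eta_i}\le4\ell^{-7/2}(1+\log N+2\ell)+C\gamma\tau\sqrt{N\ell}+\Big(\frac{C\gamma hN}{\ell^2}+\frac{\gamma\beta Q}\alpha\Big).$$
By (10), $\tau\le3\beta$ and $\gamma hN\le2\ell$, the right side is at most $C/\ell\le1/2$. This proves (15).

Finally, $q^n\ge e^{\ell/2}$, so $\|x_n\|\ge\gamma re^{\ell/4}/2$. This exceeds $2R$, because $R/(\gamma r)\le\epsilon T/r\le e^{\ell/C_0}$. Hence, on the good event, the two runs cannot both stay in the ball. ∎

### A4.3. Combining the Lemmas

We work on the event of Lemma 2. We also require that, at every $a\le T-N$ where the hypotheses of Lemma A2 hold, the iterates leave the ball within $N_a$ steps. By (7) and a union bound, this has probability at least $1-\delta$.

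**Initialization.** If $L(y)\le\inf L+\Delta$, then $\|\nabla L(y)\|\le\sqrt{2\beta\Delta}$. Since $4\beta R+r\le\sqrt{\beta\Delta}$, every point within $3R$ of such a $y$ is tame.

Apply this with $y=w_0$. By induction and (9), the iterates $w_0,\dots,w_k$ are tame and lie within $R$ of $w_0$. Since $\|z_k-w_0\|\le2R\le\sqrt{\epsilon/K}$, smoothness gives
$$\Phi(z_k)-\inf L\le2(L(w_0)-\inf L)+\beta\epsilon/K+2\rho\sqrt M=\Delta.$$

**One epoch.** Consider an epoch starting at $a\le T-N$, and suppose that $w_0,\dots,w_a$ are tame and $\Phi(z_a)\le\inf L+\Delta$. Let $a'$ be its last time. Every point within $2R$ of $w_a$ is within $3R$ of $z_a$, and so is tame. Since $\gamma G\le R$, the iterates $w_a,\dots,w_{a'}$ lie within $2R$ of $w_a$. They are therefore tame, and $z_a,\dots,z_{a'}$ lie within $3R$ of $w_a$.

We check the conditions of Lemma A1. Condition 2 follows from $2\rho\tau/s\le\ell^{-3}$.

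For condition 1, note that $\Phi$ is $2\beta$-smooth and $\|z_{t+1}-z_t\|\le2\gamma G$. Lemma 1, (6) and (9) then give
$$\|F(w_t)-\nabla\Phi(z_{t+1})-\omega_t\|\le C\epsilon_0.$$
With Lemma 2(b) and (9), this shows that for $a\le i<j\le a'$,
$$\Big\|w_j-w_i+\gamma\sum_{t=i+1}^j\nabla\Phi(z_t)\Big\|\le\gamma W\sqrt{j-i},\qquad W=C\epsilon_0\sqrt N. \tag{17}$$

For condition 3, let $\bar h=\max\{h,-\lambda_{\min}(\nabla^2L(w_a))\}\le\beta$. Since $3KR+4\Lambda\rho\le h$, the function $\Phi+\bar h\|\cdot\|^2$ is convex on the ball of radius $3R$ about $w_a$. Also $\|z_j-z_i\|^2\le2\|w_j-w_i\|^2$. So condition 3 holds on every block of length at most $1/(2\ell^3\gamma\bar h)$. By (10), this number is at least $\ell^6/2$.

Suppose the epoch ends with an exit. Its length is at most $2\ell/(\gamma\bar h)$, by the stopping rule if $\bar h=h$ and by Lemma A2 otherwise. It therefore splits into at most $C\ell^4$ such blocks. Apply Lemma A1 to each block, and combine the displacements by Cauchy–Schwarz:
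$$\Phi(z_a)-\Phi(z_{a'})\ge\frac{R^2}{4\gamma N}-C\ell^9\gamma W^2\ge\frac{\epsilon^2}{8\ell^5h}-\frac{C\epsilon^2}{\ell^6h}\ge\frac{\epsilon^2}{16\ell^5h}.$$
In particular, the tameness and loss hypotheses hold again at the start of the next epoch.

**Termination.** Since $\Phi\ge\inf L$, at most $J=16\ell^5h\Delta/\epsilon^2$ epochs end with an exit. Moreover,
$$k+(J+1)N\le\frac{C\ell^6\Delta}{\gamma\epsilon^2}\le T.$$
Thus the requirement $a\le T-N$ holds throughout the induction, and the algorithm stops by time $T$.

**The output.** Let $a$ be the start of the last epoch. No exit occurs, so Lemma A2 gives $\nabla^2L(w_a)\succeq-hI$. Hence $\nabla^2L\succeq-2hI$ within distance $3R$ of $w_a$. This region contains $\hat w$ and all iterates of the epoch.

Let $\bar z=\frac1N\sum_{t=a+1}^{a+N}z_t$. By (17),
$$\Big\|\frac1N\sum_{t=a+1}^{a+N}\nabla\Phi(z_t)\Big\|\le\frac R{\gamma N}+C\epsilon_0\le\frac{C\epsilon}{\ell^3}.$$
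Expand $\nabla L$ about $\bar z$, and note that the linear terms cancel in the average. Since $\nabla S$ is $4\Lambda$-Lipschitz, the average differs from $\nabla\Phi(\bar z)$ by at most $CKR^2+C\Lambda\rho R\le C\epsilon/\ell^4$.

The second bound in Lemma 2(b) gives
$$\|\hat w-\bar z\|\le\frac\rho N\Big\|\sum_{t=a}^{a+N-1}[u_t-\mu(w_t)]\Big\|+\frac{\|z_{a+N}-z_a\|}N\le\frac{C\epsilon_0}\beta.$$
Therefore $\|\nabla\Phi(\hat w)\|\le C\epsilon/\ell^3\le\epsilon$. The bound on $\nabla L(\hat w)$ follows from $\|\nabla S\|\le2\tau$. ∎

## A5. Proof of Proposition 2

Let $F_0(w)=\mathbb EL_B'(w+\rho\psi(\xi_B(w)))$. We construct a problem and a number $x>0$ such that
$$L''(w)\le-3h\ \text{ for }|w|\le x,\qquad wF_0(w)>0\ \text{ for }0<|w|\le x. \tag{18}$$

**Case 1: $K\rho\ge24h$.** Take $L(w)=K(\rho/\pi)^3\cos(\pi w/\rho)$ and $L_B(w)=L(w)\pm sw$, with equal probabilities. Then
$$F_0(w)=\tfrac12[L'(w+\rho)+L'(w-\rho)]=K(\rho/\pi)^2\sin(\pi w/\rho).$$
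For $|w|\le x:=\rho/3$, we have $L''(w)\le-K\rho/(2\pi)\le-3h$. So (18) holds.

**Case 2: $K\rho<24h$.** The hypothesis now forces $\rho\tau^2/s\ge24h$ or $\rho\tau/s\ge48$. Put $\theta=\tau/2$. On $[-2\rho,2\rho]$, let $L(w)=-3hw^2/2$ and $\chi(w)=w$. Extend $L$ so that it is bounded below and $L''$ is bounded and $K/2$-Lipschitz. Extend $\chi$ so that it is bounded, $|\chi'|\le1$, and $\theta\chi'$ is $K/2$-Lipschitz.

Let $\xi_B$ equal $-\theta\chi$ with probability $1/2$, and $\theta\chi\pm2s$ with probability $1/4$ each. Assumptions 1 and 2 hold. For $|w|\le x:=\min\{\rho,s/\theta\}$, the three values of $\psi(\xi_B(w))$ are $-\theta w/s$, $1$ and $-1$. Hence
$$F_0(w)=\Big[\frac{\rho\theta}{2s}(3h+\theta)-3h\Big]w.$$
The bracket is positive under either alternative, so (18) holds.

**Trapping.** Choose $f_0>0$ with $\operatorname{sign}(w)F_0(w)\ge3f_0$ for $x/2\le|w|\le x$. For $\alpha$ small enough,
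$$|F-F_0|\le\beta\rho\sqrt{\alpha M}/s\le f_0.$$
Fix such an $\alpha$. Apply Lemma 2 with $\ell=\gamma^{-1/2}$, $T=\lfloor e^{\ell/4}\rfloor$, and the least $G$ that makes every point of $[-x,x]$ tame. The failure probability is at most $6e^{-\ell/4}$. Since $k\gamma G=O(\gamma^{1/4})$, for small $\gamma$ and $r$ we have $k\gamma G\le x/4$ and $CQ\beta k\gamma G+r\le f_0$.

Suppose the iterates first leave $[-x,x]$ at a time $j\le T$, say with $w_j>x$. Let $i$ be the least index such that $w_i,\dots,w_{j-1}\ge x/2$. Then $k\le i<j$ and $w_i\le3x/4$. Lemma 2(b) gives
$$\frac x4\le w_j-w_i\le\gamma\big(CQ\sqrt{M\ell(j-i)}-f_0(j-i)\big)\le\frac{C\gamma Q^2M\ell}{f_0}=O(\sqrt\gamma).$$
This is false for small $\gamma$. An exit through $-x$ is excluded in the same way. The iterates therefore remain in $[-x,x]$, where $L''\le-3h$. ∎
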